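\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\si}{\sigma}
\newcommand{\es}{\emptyset}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title[Hodge allocation in the majority game]
{Sharp bounds for the Hodge theoretic reward allocation in the majority game with nonconstant edge weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the coalition hypercube with constant edge weights, the Hodge theoretic allocation of Stern, Tettenhorst and Lim pays the Shapley value at the grand coalition. In the simple majority game with an odd number $N$ of players, this is $1/N$ each. We show that for every $\ep>0$ and all large odd $N$, edge weights that differ by a factor of at most $1+\ep$ can make $99\%$ of the players \emph{pay} at least $c(\ep)>0$ each. The total charge is then linear in $N$, although one unit is being divided and no marginal contribution is negative.

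More generally, let the weights differ by a factor of at most $\ka$, where $1+\ep\le\ka\le N$. For large odd $N$, the greatest possible charge to a given group of $m\le N/2$ players has order $\min\{\ka m,\sqrt{\ka mN}\}$, with constants depending only on $\ep$.

It follows that Lim's path integral formula for the Kohlberg--Neyman value is not stable, uniformly in $N$, under perturbation of the weights. For $\ka\ge48N$ we also find the order of the largest individual payoff over all games with marginal contributions in $[-1,1]$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Throughout, $[N]=\{1,\dots,N\}$ is the set of players, and a \emph{coalition game} is a function $v:2^{[N]}\to\R$ that vanishes at $\es$. Shapley \cite{Sh} divides $v([N])$ by the rule
\begin{equation}\label{shapley}
\phi_i(v)=\sum_{S\subseteq[N]\setminus\{i\}}\frac{|S|!\,(N-1-|S|)!}{N!}\bigl(v(S\cup\{i\})-v(S)\bigr).
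\end{equation}
The coefficients are positive. So if $v$ is increasing and $v([N])=1$, every group of players is paid a total between $0$ and $1$. A basic example is the \emph{majority game}: $N=2h+1$, and $\maj(S)$ equals $1$ if $|S|>h$ and $0$ otherwise. Here $\phi_i(\maj)=1/N$.

Stern and Tettenhorst \cite{ST} derived \eqref{shapley} from a Poisson equation on the hypercube graph, and Lim \cite{Lim} gave the solution a probabilistic meaning on every finite connected weighted graph. We recall their setting. The hypercube has vertex set $2^{[N]}$ and edge set $E=E_1\cup\dots\cup E_N$, where $E_i$ consists of the pairs $(S,S\cup\{i\})$ with $i\notin S$. A \emph{flow} is a function $f:E\to\R$, extended to reversed edges by $f(T,S)=-f(S,T)$. Put
\[
\dd u(S,T)=u(T)-u(S),\qquad \dd^*f(S)=\sum_{T\sim S}f(T,S).
\]
These operators are adjoint for the unweighted inner products, which we denote by $\langle\cdot,\cdot\rangle$. The contribution of player $i$ is the flow $\dd_iv$ that equals $\dd v$ on $E_i$ and vanishes elsewhere.

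A \emph{weight} is a positive function $\la$ on the unoriented edges. Its \emph{ratio} is $\max\la/\min\la$. Let $(X_n)$ be the Markov chain that starts at $\es$ and moves from $S$ to a neighbor $T$ with probability proportional to $\la(S,T)$. If $\tau_T$ is the hitting time of $T$, set
\[
V_f(T)=\E\sum_{n=1}^{\tau_T}f(X_{n-1},X_n).
\]

\begin{theorem}[{Lim \cite[Theorem 2.4]{Lim}}]\label{lim}
For every weight $\la$ and flow $f$, the function $V_f$ is the unique solution of $\dd^*(\la\,\dd V)=\dd^*(\la f)$ with $V(\es)=0$.
\end{theorem}

We study the resulting allocation at the grand coalition,
\[
\phi^\la_i(v):=V_{\dd_iv}([N]),\qquad \phi^\la_B(v):=\sum_{i\in B}\phi_i^\la(v).
\]
For every weight it is efficient, is linear, and pays nothing to null players \cite[Proposition 2.1]{Lim}. On these grounds it is proposed in \cite{Lim} as a fair generalization of \eqref{shapley}.

Little is known about its dependence on $\la$. Stern and Tettenhorst proved that $\phi^\la=\phi$ when $\la$ is invariant under all permutations of the players \cite[Corollary 4.2]{ST}. They also computed a three-player example in which halving one weight moves a payoff from $2/3$ to $13/17$ \cite[Example 4.5]{ST}. Lim \cite{Lim2,Lim3} axiomatized the constant weight case, extended the theory to multigraphs, and observed, as did \cite{ST}, that negative payoffs occur at partial coalitions. Earlier, Lange and Grabisch \cite{LG} had defined values through Kirchhoff's laws. In the theory of routing, Kelner and Maymounkov \cite{KM} and Lawler and Narayanan \cite{LN} bounded the $\ell^1$ norm of electrical currents by expansion and by mixing time. Such results yield upper bounds for $\phi^\la$ through Lemma \ref{pair} below. We know of no published lower bound that grows with $N$.

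The goal of this paper is to determine how much of the positivity of \eqref{shapley} survives for weights of ratio at most $\ka$. Our main result, Theorem \ref{main}, answers this for the majority game. Fix $\ep>0$, let $N$ be odd and large, and let $1+\ep\le\ka\le N$. Then for every group $B$ of $m$ players, $1\le m\le N/2$,
\begin{equation}\label{law}
\max_{\la\text{ of ratio}\,\le\,\ka}\bigl(-\phi_B^\la(\maj)\bigr)
\quad\text{has order}\quad \min\bigl\{\ka m,\sqrt{\ka mN}\bigr\},
\end{equation}
with constants depending only on $\ep$. Already at ratio $1+\ep$, each of $99\%$ of the players can be charged an amount that does not tend to zero with $N$. This is of order $N$ times the player's Shapley value, with the opposite sign. The weight that does this distinguishes only two classes of players. Thus no lower bound on group payoffs that is uniform in $N$ can be added to \cite[Proposition 2.1]{Lim}, for any fixed ratio above one.

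The construction steers the electrical current from $\es$ to $[N]$ so that it runs along the middle levels of the cube, and then concentrates part of it on a bounded number of levels. It borrows several known ideas. Integration along a path of product measures goes back to Owen \cite{Ow}. We deflect the current by a small rapid oscillation of the conductances, as in laminated materials \cite{Mi} and stochastic pumps \cite{RHJ}. That slight anisotropy can concentrate a gradient is familiar from Meyers' example \cite{Me}. The upper bounds use level sets of the potential, as in \cite{BK,KM}.

Section \ref{upper} contains the upper bounds, and Section \ref{lower} the construction and the main theorem. Section \ref{KN} draws the consequence for strategic games. Section \ref{glove} treats ratios $\ka\ge48N$, where a glove game is extremal for a single player. Unless we say otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and absolute.

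\section{Electrical currents and upper bounds for the allocation}\label{upper}

\subsection{The allocation as a pairing with a current}
A \emph{current} for $\la$ is a flow of the form $\la\,\dd u$, and $u$ is its \emph{potential}. A current $I$ is determined by $\dd^*I$. It is the \emph{unit current} from $S$ to $T$ if $\dd^*I=\one_T-\one_S$. We write $I_\la$ for the unit current from $\es$ to $[N]$. Unit currents do not change when $\la$ is multiplied by a constant. A \emph{circulation} is a flow $f$ with $\dd^*f=0$. The following identity is standard in network theory (see \cite[Chapter 2]{LP}).

\begin{lemma}\label{pair}
For every weight $\la$ and game $v$, $\phi_i^\la(v)=\langle I_\la,\dd_iv\rangle$.
\end{lemma}

\begin{proof}
Write $I_\la=\la\,\dd u$ and $f=\dd_iv$. By Theorem \ref{lim},
\[
\langle I_\la,f\rangle=\langle u,\dd^*(\la f)\rangle=\langle u,\dd^*(\la\,\dd V_f)\rangle=\langle\dd^*I_\la,V_f\rangle=V_f([N]).\qedhere
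\]
\end{proof}

For $N=2h+1$, call the edges from size $h$ to size $h+1$ the \emph{middle edges}. Then $\phi_i^\la(\maj)$ is the sum of $I_\la$ over the middle edges in $E_i$.

\subsection{The size of a unit current}
We use the logarithmic Sobolev inequality of Gross \cite{Gr}: if $\sum_Sw(S)^2=1$, then $\sum_S w^2\log(2^Nw^2)\le\sum_E(\dd w)^2$. By Jensen's inequality it implies
\begin{equation}\label{FK}
\sum_E(\dd w)^2\ge k\log2\sum_Sw(S)^2\qquad\text{whenever }|\operatorname{supp}w|\le2^{N-k}.
\end{equation}

\begin{proposition}\label{size}
Let $N\ge2$ and $1\le\la\le\ka$. Let $I=\la\,\dd u$ be the unit current between any two vertices, where $0$ is a median of $u$. Then
\begin{equation}\label{ubound}
\sum_S|u(S)|\le6\log(eN),\qquad\sum_E|\dd u|\le7N,
\end{equation}
and for every set $B$ of $m$ players,
\begin{equation}\label{Ibound}
\sum_{i\in B}\sum_{E_i}|I|\le2\sum_{k=1}^{N-1}\min\bigl\{\sqrt{3\ka m/k},\,m2^{N-k}\bigr\}\le7\sqrt{\ka mN}.
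\end{equation}
\end{proposition}

\begin{proof}
If $w$ is a nondecreasing function of $u$, all terms of $\langle I,\dd w\rangle$ are nonnegative, and their sum is $\langle\dd^*I,w\rangle\le\max w-\min w$. Taking $w=\one_{\{u>y\}}$ for all $y$ shows that $|I|\le1$ on every edge.

Put $y_1=0$, and for $2\le k\le N$ let $y_k$ be the $2^{N-k}$-th largest value of $u$, counted with multiplicity. For $1\le k<N$ define
\[
\eta_k=y_{k+1}-y_k\ge0,\qquad w_k=\min\{(u-y_k)_+,\eta_k\}.
\]
Then $u_+=\sum_kw_k$. The function $w_k$ is supported on at most $2^{N-k}$ vertices and equals $\eta_k$ on at least $2^{N-k-1}$ vertices. It is a nondecreasing $1$-Lipschitz function of $u$, so
\[
\sum_E(\dd w_k)^2\le\sum_E\la(\dd w_k)^2\le\langle I,\dd w_k\rangle\le\eta_k.
\]
By \eqref{FK}, $(k\log2)2^{N-k-1}\eta_k^2\le\eta_k$. Hence $\sum_Sw_k\le2^{N-k}\eta_k\le3/k$.

At most $2^{N-k}$ edges of each $E_i$ meet the support of $w_k$. The Cauchy--Schwarz inequality therefore gives
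\[
\sum_E|\dd w_k|\le\sqrt{3N/k},\qquad\sum_{i\in B}\sum_{E_i}\la|\dd w_k|\le\sqrt{3\ka m/k}.
\]
The last sum is also at most $m2^{N-k}$, because $\la|\dd w_k|\le|I|\le1$. Sum these bounds over $k$, and repeat the argument for $-u$.
\end{proof}

\begin{proposition}\label{majupper}
Let $N\ge3$ be odd, let $\la$ have ratio at most $\ka$, and let $|B|=m$. Then $\sum_{i\in B}|\phi_i^\la(\maj)|\le C\min\{\ka m,\sqrt{\ka mN}\}$.
\end{proposition}

\begin{proof}
In view of \eqref{Ibound}, it remains to show $|\phi^\la_i(\maj)|\le C\ka$. Normalize $\la$ and the potential $u$ of $I_\la$ as in Proposition \ref{size}. Let $U(\ell)$ be the average of $|u|$ over the coalitions of size $\ell$.

There are $\asymp\sqrt N$ sizes with $|\ell-N/2|\le\sqrt N$, and each has $\asymp2^N/\sqrt N$ coalitions. So one of them has $U(\ell)\le C2^{-N}\sum|u|$. Two consecutive such sizes are joined by $\asymp2^N\sqrt N$ edges, and $U(\ell+1)-U(\ell)$ is the average of $\dd|u|$ over those edges. By \eqref{ubound},
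\[
U(h)+U(h+1)\le C2^{-N}\Bigl(\sum_S|u|+N^{-1/2}\sum_E|\dd u|\Bigr)\le C'2^{-N}\sqrt N.
\]
Thus the sum of $|u|$ over the coalitions of sizes $h$ and $h+1$ is $O(1)$. The middle edges in $E_i$ are disjoint, so $|\phi_i^\la(\maj)|$ is at most $\ka$ times this sum.
\end{proof}

\section{Concentration of the current and matching lower bounds}\label{lower}

We construct weights from their currents. Suppose that $\dd^*I=\one_{[N]}-\one_\es$, and that $I$ and $\dd u$ have the same sign on every edge. Define $\la=I/\dd u$, with any positive value where both vanish. Then $I=I_\la$.

\subsection{Two classes of players}
Split $[N]$ into disjoint sets $F$ and $A$, with $|F|=n$ and $|A|=n'$. An edge is an \emph{$F$-edge} or an \emph{$A$-edge} according to the player who joins. \emph{Column} $k$ consists of the coalitions with $|S\cap F|=k$; it is a disjoint union of copies of the cube $2^A$. Put $\beta_k=(k+1)/(n-k)$.

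\begin{lemma}\label{circ}
Let $0\le k<n$ and let $X$ be a flow on $2^A$. Let $\cC_k[X]$ equal $X$ on each copy of $2^A$ in column $k$, and $-\beta_kX$ on each copy in column $k+1$. On an $F$-edge $(S,T)$ from column $k$ to column $k+1$, let it equal $\dd^*X(S\cap A)/(n-k)$. Let it vanish elsewhere. Then $\cC_k[X]$ is a circulation.
\end{lemma}

\begin{proof}
At a vertex of column $k$, the net inflow $\dd^*X$ along $A$-edges leaves through the $n-k$ upward $F$-edges. At a vertex of column $k+1$, the $k+1$ incoming $F$-edges bring $\beta_k\dd^*X$, and the $A$-edges bring $-\beta_k\dd^*X$.
\end{proof}

For the rest of this section $N=2h+1$ is large and $n=\lfloor N/100\rfloor$, so that $q:=n/n'\in[1/200,1/99]$. A coalition has \emph{type} $(k,l)$ if it has $k$ members in $F$ and $l$ in $A$. For such a coalition write
\[
b=b(k,l)=\binom nk\binom{n'}l,\qquad r_k=\frac{2k}n-1,\qquad t=k+l-h.
\]
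When such a quantity, or any function of vertices, appears in a formula about an edge, it is evaluated at the smaller endpoint. Thus the middle edges are those with $t=0$. Put $\chi=1$ on $F$-edges and $\chi=-q$ on $A$-edges. A function, flow or weight is \emph{symmetric} if it depends only on types. If $\la$ is symmetric, then by uniqueness so are $I_\la$ and its potential.

\subsection{Nearly constant weights}

\begin{proposition}\label{jet}
For every $\ep\in(0,1)$ there are $a\in(0,\ep)$ and $\tau,c>0$, depending only on $\ep$, with the following property. For all sufficiently large odd $N$, there is a symmetric weight $\la$ with values in $[1-\ep,1+\ep]$ such that:

\noindent{\rm(i)} $\phi_j^\la(\maj)\le-c$ for every $j\in A$;

\noindent{\rm(ii)} on every edge with $2a\le r_k\le3a$ and $|t|\le5$, the quotient of $I_\la$ by $2\tau\chi/(nb)$ lies in $[1-\ep,1+\ep]$.
\end{proposition}

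\begin{proof}
Let $\de>0$ be small in terms of $\ep$, and put $a=e^{-2/\de}/20\le\de$. We take $N$ large in terms of $\de$. Constants in $O_\de(\cdot)$ may depend on $\de$, and $o(\cdot)$ refers to $N\to\infty$ with $\de$ fixed. The first two steps produce a flow that is nearly a gradient. The last two turn it into a current.

\medskip\noindent\emph{Step 1: a flow that travels along the middle levels.}
For $|r|\le1$ let
\[
\theta(r)=\max\bigl\{-q,\ \min\{1,\,1+\de\log(4|r|)\}\bigr\},\qquad\theta(0)=-q.
\]
Then $\theta=1$ for $|r|\ge1/4$, $\theta=-q$ for $|r|\le5a$, and $|r\theta'|\le\de$ almost everywhere. Put $\rho_j(r)=r$ for $j\in F$ and $\rho_j(r)=r\theta(r)$ for $j\in A$. Let $\mu_r$ be the law of the coalition that contains each $j$ independently with probability $(1+\rho_j(r))/2$. Note that $\mu_{-1}=\one_\es$, $\mu_1=\one_{[N]}$, and $\mu_0$ is uniform.

Let $\bar\mu_r(e)$ be the sum of $\mu_r$ over the two endpoints of $e$. On $E_j$ we have $\dd\mu_r=\rho_j\bar\mu_r$. Also $\partial_r\mu_r$ is $\dd^*$ of the flow that equals $\frac12\rho_j'\bar\mu_r$ on $E_j$. Define
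\[
u_0=\frac12\int_{-1}^1\frac{\mu_r-\mu_0}r\,dr,\qquad I_0=\frac12\int_{-1}^1\rho_j'(r)\,\bar\mu_r\,dr\quad\text{on }E_j,
\]
\[
J=\frac12\int_{-1}^1\bar\mu_r\,dr,\qquad\si_0=\frac12\int_{-1/4}^{1/4}\mu_r\,dr.
\]
Then $\dd^*I_0=\one_{[N]}-\one_\es$. The function $\si_0$ is positive, is at most $J$, and changes by a factor of at most $5/3$ along an edge. For $j\in A$ we have $\rho_j'-\rho_j/r=r\theta'$, which vanishes for $|r|>1/4$. Hence
\begin{equation}\label{base}
\begin{gathered}
I_0=\dd u_0=J\quad\text{on $F$-edges},\\
|\dd u_0|\le J,\qquad|I_0-\dd u_0|\le3\de\si_0\quad\text{on all edges}.
\end{gathered}
\end{equation}

Let $\Omega$ be the set of coalitions with $a/2\le r_k\le9a/2$ and $|t|\le2\sqrt N$. On $\Omega$,
\begin{equation}\label{lvalue}
l=\tfrac12n'(1-qr_k)+O(\sqrt N).
\end{equation}
We claim that on edges with both endpoints in $\Omega$,
\begin{equation}\label{background}
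\si_0\asymp J\asymp N^{-3/2}/b.
\end{equation}
Indeed, $b\mu_r$ is the product of the binomial probabilities of $k$ and of $l$. If $|r-r_k|\le N^{-1/2}$, then $\theta(r)=-q$, so $k$ and $l$ are within $O(\sqrt N)$ of their means. The local limit theorem then gives $b\mu_r\ge c/N$, and integration proves the lower bound for $\si_0$. For every $r$, the probability of $l$ is $O(N^{-1/2})$, since $l/n'\in[1/4,3/4]$. The probability of $k$ has integral $1/(n+1)$ against $dr/2$. This proves the upper bound for $J$.

\medskip\noindent\emph{Step 2: concentration on boundedly many levels.}
We add a circulation that moves forward in a narrow band around $t=0$ and returns in a band of width $2\sqrt N$.

Let $\zeta$ be the continuous function that equals $1$ on $[2a,3a]$, vanishes outside $[a,4a]$, and is linear on the two remaining intervals. For integers $t$ let $f(t)=e^{-a^2|t|}\one_{\{|t|\le\sqrt N\}}$. Its average $\bar f$ over $|t|\le\sqrt N$ is $O_\de(N^{-1/2})$. Put
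\[
H(t)=\sum_{t'\le t}\bigl(f(t')-\bar f\,\one_{\{|t'|\le\sqrt N\}}\bigr),\qquad\psi(k,l)=\zeta(r_k)H(t).
\]
Then $H=O_\de(1)$, and $H(t)=0$ for $|t|>\sqrt N$. Let $I_1$ be the symmetric flow whose totals over the $F$-edges and over the $A$-edges going up from type $(k,l)$ are, respectively,
\begin{align*}
\psi(k,l)-\psi(k,l-1)&=\zeta(r_k)f(t)+O_\de(N^{-1/2}),\\
\psi(k-1,l)-\psi(k,l)&=-\zeta(r_k)f(t)+O_\de(N^{-1/2}).
\end{align*}
The total arriving at type $(k,l)$ from below and the total leaving it upward both equal $\psi(k-1,l)-\psi(k,l-1)$. So $I_1$ is a circulation. Define also
\[
\si_1=\frac{2\zeta(r_k)f(t)}{nb},\qquad u_1=\frac{\si_1}{2r_k},
\]
with $u_1=0$ where $\zeta(r_k)=0$. Every edge that carries $I_1$, or meets the support of $\si_1$, has both endpoints in $\Omega$. We now estimate on such edges.

The two totals above are shared by $(n-k)b=\frac12nb(1+O(a))$ edges and by $(n'-l)b=\frac12n'b(1+O(a))$ edges. Hence
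\begin{equation}\label{I1}
I_1=(\chi+O(a))\si_1+O_\de(N^{-3/2}/b).
\end{equation}
Along an edge, $\zeta(r_k)$ and $\zeta(r_k)/r_k$ change by $O_\de(1/N)$, and
\[
f(t+1)=(1+O(a^2))f(t)+O_\de(1/N).
\]
The quantity $1/b$ is multiplied by $(k+1)/(n-k)$ on an $F$-edge and by $(l+1)/(n'-l)$ on an $A$-edge. By \eqref{lvalue}, this factor is $1+2\chi r_k+O(a^2)$ in both cases. Since $r_k\ge a$ wherever $\si_1\ne0$, we obtain
\begin{equation}\label{u1}
\dd u_1=(\chi+O(a))\si_1+O_\de(N^{-2}/b),\qquad\dd\si_1=O(a)\si_1+O_\de(N^{-2}/b).
\end{equation}

By \eqref{background} we can fix $\tau=\tau(\de)>0$ so that $\tau$ times each $O_\de$ term in \eqref{I1} and \eqref{u1} is at most $\de\si_0$ in absolute value. Set
\[
u=u_0+\tau u_1,\qquad I=I_0+\tau I_1,\qquad\si=\si_0+\tau\si_1,\qquad R=I-\dd u.
\]
Then $\dd^*I=\one_{[N]}-\one_\es$. For small $\de$, the function $\si$ changes by a factor of at most $2$ along any edge. Moreover \eqref{base}, \eqref{I1} and \eqref{u1} give
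\begin{gather}
R=O(\de\si)\ \text{ on all edges},\qquad\dd u\ge\si/2\ \text{ on $F$-edges},\label{almost}\\
\dd u=(\chi+O(\de))\tau\si_1+O(J)\ \text{ on all edges}.\label{shape}
\end{gather}

\medskip\noindent\emph{Step 3: absorbing the error in the weight.}
On $F$-edges $I/\dd u$ is already close to $1$, but on $A$-edges $\dd u$ may vanish. We repair this by an oscillation of relative size $\alpha=\sqrt\de$.

For each even $k$ with $|r_k|\le1/2$, pair column $k$ with column $k+1$. Here $\beta_k\in[1/4,4]$. Choose numbers $g(l)=\pm\alpha\si(k,l)$ successively for $l=0,\dots,n'$, giving $g(l+1)$ the sign of $u(k,l+1)-u(k,l)-g(l)$, or either sign if this is zero. Regard $g$ as a function on $2^A$ through the size of the subset. Then
\begin{equation}\label{nondeg}
|\dd u+\dd g|\ge\alpha\si/2\quad\text{on the $A$-edges of column }k.
\end{equation}
Let $R_k$ and $R_{k+1}$ be the flows on $2^A$ given by $R$ in the two columns. Add $g$ to $u$ in column $k$, add $-\beta_kg$ to $u$ in column $k+1$, and add the circulation $\cC_k[\dd g+R_{k+1}/\beta_k]$ to $I$. Doing this for every pair produces a symmetric function $u'$ and a symmetric flow $I'$ with $\dd^*I'=\one_{[N]}-\one_\es$.

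On the $A$-edges of column $k+1$ we have $I'=\dd u'$ exactly. On those of column $k$, \eqref{almost} and \eqref{nondeg} give
\[
I'-\dd u'=R_k+R_{k+1}/\beta_k=O(\de\si)=O(\alpha|\dd u'|).
\]
Next, $u'-u=O(\alpha\si)$ at all vertices. Also $I'-I=O(\alpha\si)$ on $F$-edges, since $n'/(n-k)=O(1)$ for paired columns. By \eqref{almost}, every $F$-edge has $\dd u'\ge\si/3$ and $I'-\dd u'=O(\alpha\,\dd u')$.

Only the $A$-edges of unpaired columns remain, and we give them weight $1$. We obtain a symmetric weight $\la=1+O(\alpha)$ such that
\[
I'=\la\,\dd u'+R^\circ,
\]
where $R^\circ$ is the restriction of $I_0-\dd u_0$ to those remaining edges. By \eqref{shape},
\begin{equation}\label{final}
\la\,\dd u'=(\chi+O(\alpha))\tau\si_1+O(J).
\end{equation}

\medskip\noindent\emph{Step 4: the true current.}
Unpaired columns have $|r_k|\ge0.4$. By Hoeffding's inequality their total $\mu_r$-measure is at most $2e^{-cN}$ when $|r|\le1/4$. So \eqref{base} gives $\sum_E|R^\circ|\le Ne^{-cN}$. The flow $I_\la-\la\,\dd u'$ is a current with the same $\dd^*$ as $R^\circ$. It is therefore the sum over $(S,T)\in E$ of $R^\circ(S,T)$ times the unit current from $S$ to $T$. By \eqref{Ibound},
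\begin{equation}\label{close}
\sum_E|I_\la-\la\,\dd u'|\le CN^2e^{-cN}=o(1).
\end{equation}

An edge as in (ii) shares its values with $\asymp Nb$ edges, by symmetry. On it, therefore, $I_\la-\la\,\dd u'=o(1/(Nb))$. On the same edge $J=o(1/(Nb))$ by \eqref{background}, and $\si_1=(2+O(a^2))/(nb)$. Since $|\chi|\ge1/200$, \eqref{final} proves (ii) when $\de$ is small.

For (i), let $j\in A$ and sum over the middle edges in $E_j$. There are $(a/2+o(1))n$ values of $k$ with $\zeta(r_k)=1$. For each of them, at least a third of the coalitions of type $(k,h-k)$ omit $j$. So the sum of $\si_1$ is at least $a/4$. By conditioning on $S\cap A$, the sum of $J$ is at most
\[
\frac12\int_{-1}^1\mu_r\bigl(|S|\in\{h,h+1\}\bigr)\,dr\le\int_{-1}^1\max_k\mu_r\bigl(|S\cap F|=k\bigr)\,dr,
\]
which is $o(1)$ by dominated convergence. Lemma \ref{pair}, \eqref{final} and \eqref{close} now give $\phi_j^\la(\maj)\le-q\tau a/8+o(1)$.
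\end{proof}

\subsection{The sharp dependence on the ratio and on the size of the group}
We can now state the main result.

\begin{theorem}\label{main}
For every $\ep>0$ there are $c_\ep>0$ and $N_\ep$ such that the following hold for all odd $N\ge N_\ep$.

\noindent{\rm(i)} Given any set of at most $0.99N$ players, there is a weight $\la$ of ratio at most $1+\ep$ with $\phi_i^\la(\maj)\le-c_\ep$ for every $i$ in the set.

\noindent{\rm(ii)} Let $1+\ep\le\ka\le N$, and let $B$ consist of $m$ players, $1\le m\le N/2$. Then some weight $\la$ of ratio at most $\ka$ satisfies
\[
\phi_B^\la(\maj)\le-c_\ep\min\bigl\{\ka m,\sqrt{\ka mN}\bigr\},
\]
and every such weight satisfies $|\phi_B^\la(\maj)|\le C\min\{\ka m,\sqrt{\ka mN}\}$.
\end{theorem}

Thus up to about $N/\ka$ players can be charged an average of order $\ka$, and half of all players an average of order $\sqrt\ka$. To gain these factors we place highly conducting cells along the band of Proposition \ref{jet}. The current in the band drives a much larger circulation inside each cell.

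\begin{proof}[Proof of Theorem \ref{main}]
We may assume $\ep\le1$. Part (i) follows from Proposition \ref{jet} with $\ep/3$, on choosing $A$ to contain the given set. The upper bound in (ii) is Proposition \ref{majupper}. For any absolute constant $\ka_0$, part (i) implies the remaining claim when $\ka\le\ka_0$. So let $\ka_0\le\ka\le N$, with $\ka_0$ to be chosen large.

Take $A\supseteq B$ and apply Proposition \ref{jet} with a small absolute constant in place of $\ep$. Then $a$ and $\tau$ are absolute. Write $I=\la\,\dd u$ for the resulting unit current. It gives $B$ a negative payoff.

\medskip\noindent\emph{Step 1: the cells.}
Consider the multiples $k$ of $3$ with $2a\le r_{k-1}$ and $r_{k+1}\le3a$. There are $\asymp N$ of them. For each, put $l=h-k$, and let its \emph{cell} consist of the types $(k',l')$ with $k'\in\{k,k+1\}$ and $l\le l'\le l+2$. No edge meets two cells. Put $\xi=2\tau/(nb(k,l))$. Near the cell, $b$ changes by a factor $1+O(a)$ along an edge. So by Proposition \ref{jet}(ii),
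\begin{equation}\label{cell}
\frac I{\chi\xi},\ \frac{\dd u}{\chi\xi}\in[0.9,1.1]\quad\text{on every edge that meets the cell}.
\end{equation}

\medskip\noindent\emph{Step 2: a wave with small divergence.}
Choose $B_+\subseteq B$ and $B_-\subseteq A\setminus B$, each of size $m'=\lceil m/2\rceil$. For $s\subseteq A$ put
\[
w(s)=\nu\bigl(|s\cap B_+|-|s\cap B_-|\bigr),\qquad\nu=\tfrac18\min\bigl\{1,\sqrt{N/(\ka m)}\bigr\}.
\]
Let $W=\sqrt{N/\ka}\ge1$. Then $m\nu^2\le W^2/64$ and $\ka\nu\ge\sqrt\ka/8$. Fix a smooth $\varphi:\R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. For each cell let
\[
g(s)=\Gamma(w(s)),\qquad\Gamma(x)=\varphi(x/W)\sin(x+x_0),
\]
where $x_0\in\{0,\pi/2\}$ is chosen below. Let $X$ be the flow on $2^A$ that equals $\dd g$ on the edges between sizes $l,l+1,l+2$ and vanishes elsewhere.

The increments of $w$ from $s$ to all its upper neighbors add up to $-w(s)$, and the same holds for its lower neighbors. In all, $2m'$ increments are nonzero, and each is $\pm\nu$. Taylor's formula gives
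\begin{equation}\label{smalldiv}
|\dd^*X|\le2\sup_x|x\Gamma'(x)|+m'\nu^2\sup_x|\Gamma''(x)|\le C(W+W^2)\le2CN/\ka.
\end{equation}

Consider the squares $S$, $S\cup\{j\}$, $S\cup\{i,j\}$, $S\cup\{i\}$, where $S$ has type $(k,l)$, $i\in B_+\setminus S$ and $j\in B_-\setminus S$. Their number is $m'^2\binom nk\binom{n'-2}l\ge m'^2b(k,l)/5$. Call such a square \emph{good} if $x=w(S\cap A)$ satisfies $|x|\le W$ and $|\cos(x+x_0)|\ge1/\sqrt2$.

For a uniformly random square with given $i$ and $j$, the variable $x/\nu$ is a signed sum of $2(m'-1)\le m$ exchangeable indicators, and the signs add up to zero. Hence $\E x^2\le m\nu^2$, and $|x|\le W$ for at least half of the squares. We can therefore choose $x_0$ so that at least $m'^2b(k,l)/20$ squares are good. On all four edges of a good square,
\begin{equation}\label{good}
|\dd g|\ge\nu\bigl(1/\sqrt2-\nu\bigr)\ge\nu/2.
\end{equation}

\medskip\noindent\emph{Step 3: the new potential.}
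Let $\Lambda=\ka/5$, and let $\gamma\ne0$ be a real number whose modulus is a small absolute constant. For $k'\in\{k,k+1\}$, define $p_{k'}$ on $\{l,l+1,l+2\}$ by $p_{k'}(l+1)=0$ and $\dd p_{k'}=I$ on the $A$-edges of the cell in column $k'$. This is possible because $I$ is symmetric. Leave $u$ unchanged outside the cells. At a coalition $S$ of the cell, with $s=S\cap A$, replace it by
\[
u'=\begin{cases}
u(k,l+1)+p_k(|s|)/\Lambda+\gamma\xi g(s)&\text{in column }k,\\
u(k+1,l+1)+p_{k+1}(|s|)/\Lambda-\beta_k\gamma\xi g(s)&\text{in column }k+1.
\end{cases}
\]
Let $I'$ be obtained from $I$ by adding $\cC_k[\Lambda\gamma\xi X]$ for every cell. We compare $I'$ with $\dd u'$ on three kinds of edges, using \eqref{cell}, $\beta_k\le2$ and $|p_{k'}|\le1.1q\xi$. We take $|\gamma|\le1/2000$ and $\Lambda\ge11$.

On an $A$-edge inside a cell, $I'=\Lambda\,\dd u'$ exactly.

On an $F$-edge that meets a cell, the potential of each endpoint has moved by at most $(2.2q+2|\gamma|)\xi\le0.03\xi$. By \eqref{smalldiv} the flow has changed by $O(|\gamma|\xi)$, and we fix $|\gamma|$ so that this is at most $0.1\xi$. Hence $I'/\dd u'\in[1/2,2]$.

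On an $A$-edge with exactly one endpoint in a cell, $I'=I$. Here $\dd u'$ is the sum of two consecutive values of $\dd u$ on $A$-edges, up to an error of at most $(1.1q/\Lambda+2|\gamma|)\xi\le0.3q\xi$. Hence $I'/\dd u'\in[1/3,1]$.

On all other edges nothing has changed. Finally, $I'-I$ is linear in $\gamma$. We choose the sign of $\gamma$ so that $\sum_{i\in B}\langle I',\dd_i\maj\rangle\le0$.

\medskip\noindent\emph{Step 4: the transfer.}
By \eqref{good}, on the edges of a good square
\[
|I'|\ge\Lambda|\gamma|\xi\nu/2-\xi\ge\Lambda|\gamma|\xi\nu/4,
\]
provided $\ka_0$ is large, because $\Lambda\nu\ge\sqrt\ka/40$. Around each good square add a circulation of strength $\Lambda|\gamma|\xi\nu/(8m')$ in the direction
\[
S\to S\cup\{j\}\to S\cup\{i,j\}\to S\cup\{i\}\to S.
\]
An edge lies in at most $m'$ good squares, so its flow changes by at most $|I'|/2$. The resulting flow is thus $\la'\dd u'$ for a weight $\la'$ with values in $[1/3,3\Lambda/2]$. This weight has ratio at most $\ka$. Only circulations were added to $I$, so the flow is $I_{\la'}$.

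Each square has two middle edges. The circulation goes up the edge of $j\notin B$ and down the edge of $i\in B$. So each cell lowers the payoff of $B$ by at least
\[
\frac{m'^2b(k,l)}{20}\cdot\frac{\Lambda|\gamma|\xi\nu}{8m'}=\frac{|\gamma|\tau\Lambda\nu m'}{80n}\ge\frac{c\,\ka\nu m}N.
\]
There are $\asymp N$ cells, and $8\ka\nu m=\min\{\ka m,\sqrt{\ka mN}\}$. This completes the proof.
\end{proof}

\section{Instability of the dynamic extension of Kohlberg and Neyman's value}\label{KN}

Let $G$ be a strategic game with payoff functions $g^i$. Kohlberg and Neyman \cite{KoNe} define its value from the threat powers
\[
(\de G)(S)=\max_x\min_y\Bigl(\sum_{i\in S}g^i(x,y)-\sum_{i\notin S}g^i(x,y)\Bigr),
\]
where $x$ and $y$ range over the correlated strategies of $S$ and of its complement. Put $v_G(S)=\frac12\bigl((\de G)(S)+(\de G)([N])\bigr)$. Lim \cite[Theorem 3.1]{Lim} shows that their value is $\phi^\la(v_G)$ when $\la\equiv1$. This identity has no approximate version for nearly constant weights that is uniform in the number of players.

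\begin{corollary}
Let $\ep>0$ and let $N\ge N_\ep$ be odd. There is a symmetric strategic game $G$, with nonnegative payoffs of total at most $1$, whose Kohlberg--Neyman value is $1/N$ for every player. For this game, some weight of ratio at most $1+\ep$ gives $\phi_i^\la(v_G)\le-c_\ep$ for at least $\lfloor0.99N\rfloor$ players.
\end{corollary}

\begin{proof}
Each player names one player. A player named by more than half of the players receives $1$, and all other payoffs are $0$. A majority can name one of its own members, so $(\de G)(S)=1$ if $|S|>N/2$, and $(\de G)(S)=-1$ otherwise. Hence $v_G=\maj$, and Theorem \ref{main}(i) applies.
\end{proof}

The Markov chain in this example is reversible, and each of its transition probabilities is within a factor $1+\ep$ of that of the simple random walk.

\section{A further example, beyond ratios of order \texorpdfstring{$N$}{N}}\label{glove}

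The construction in Theorem \ref{main} needs $\ka\le N$, in \eqref{smalldiv}. For larger ratios we determine the extreme payoff of one player over all games with bounded marginal contributions. Up to a constant it is attained by the \emph{glove game} $v_\circ$, in which $v_\circ(S)=1$ if $\{1,2\}\subseteq S$ and $v_\circ(S)=0$ otherwise. Put
\[
\Psi(N,\ka)=\begin{cases}\sqrt{\ka\log(2\cdot4^N/\ka)}&\text{if }\ka\le4^N,\\2^N&\text{if }\ka>4^N.\end{cases}
\]

\begin{theorem}\label{large}
Let $N\ge5$ and $\ka\ge48N$. If $\la$ has ratio at most $\ka$ and $|\dd_iv|\le1$, then $|\phi_i^\la(v)|\le C\Psi(N,\ka)$. Conversely, some weight of ratio at most $\ka$ has $\phi_1^\la(v_\circ)\le\frac12-c\Psi(N,\ka)$.
\end{theorem}

\begin{proof}
For $m=1$ the middle expression in \eqref{Ibound} is at most $2^{N+1}$. If $\ka\le4^N$, splitting the sum at $k_0=N-\log_2\sqrt\ka$ bounds it by $4\sqrt{3\ka k_0}+4\sqrt\ka$. This proves the first claim.

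For the second, let $2\le p\le N-3$, $L=2^p$, $A=[p+2]$, $F=[N]\setminus A$ and $n=|F|$. We construct a weight of ratio at most $3nL^2$ with
\begin{equation}\label{target}
\phi_1^\la(v_\circ)\le\tfrac12-nL/256.
\end{equation}

\medskip\noindent\emph{Step 1: a long cycle.}
Let $q_0,q_1,q_2,q_3$ be $\es,\{2\},\{1,2\},\{1\}$, with indices modulo $4$. Let $\omega$ be the flow that equals $1$ on every step that changes $S\cap\{1,2\}$ from some $q_j$ to $q_{j+1}$, and vanishes outside $E_1\cup E_2$. Projecting $I_\la$ onto this square shows that $\langle I_\la,\omega\rangle=4\phi_1^\la(v_\circ)-2$.

Let $z_0,\dots,z_{L-1}$ be the reflected binary Gray code on the other $p$ players of $A$. It is a Hamiltonian cycle of their cube, and changing the $i$-th coordinate moves the index by less than $2^i$. The steps
\[
z_j\cup q_j\to z_j\cup q_{j+1}\to z_{j+1}\cup q_{j+1}\qquad(j\in\mathbb Z/L\mathbb Z)
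\]
form a cycle of length $2L$ in $2^A$. Let $Z$ be the circulation of strength $nL$ along it. Then $\langle Z,\omega\rangle=nL^2$ on $2^A$.

For $0\le j<L$ and $y\subseteq\{1,2\}$, let $\pi(z_j\cup y)$ be $2j+1$ if $y=q_{j+1}$ and $2j$ otherwise. Put $g=|\pi-L|/L\in[0,1]$. Then $|\dd g|=1/L$ on the cycle, and along the cycle $g$ has exactly two local extrema. At every vertex of $2^A$,
\[
|\dd^*\dd g|\le\Bigl(2+\sum_{i=1}^p2^{i+1}\Bigr)\Big/L\le4.
\]
So the flow $K=\dd g+|Z|\operatorname{sgn}(\dd g)$ has $|\dd^*K|\le4+2nL$ at the two extrema, and $|\dd^*K|\le4$ elsewhere. Let $\alpha(s)=3+L$ if $s$ or $A\setminus s$ is one of the extrema, and $\alpha(s)=3$ for all other $s\subseteq A$. Then $\sum_s\alpha(s)\le16L$.

\medskip\noindent\emph{Step 2: the weight.}
Pair columns $k$ and $k+1$ for each even $k<n$. Put
\[
J_k=\frac1{(n-k)\binom nk}\quad(k<n),\qquad W_k=\frac{(-1)^k}{4n\binom nk},
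\]
except that $W_n=0$ if column $n$ is unpaired. Then $W_{k+1}=-\beta_kW_k$ for even $k<n$, and $|W_{k+1}-W_k|\le\frac{n+1}{4n}J_k\le J_k/2$ for all $k<n$. For $S$ in column $k$ with $s=S\cap A$, let $u(S)=\sum_{k'<k}J_{k'}+W_kg(s)$. Let $I$ be the sum of three flows:
\begin{itemize}
\item $\alpha(s)J_k$ on the $F$-edges from column $k$ to column $k+1$, for each $k<n$;
\item the circulations $\cC_k[W_kK]$, for even $k<n$;
\item the circulation $|W_k|Z$ on every copy of $2^A$ in column $k$, for each $k$.
\end{itemize}

On $A$-edges, $I=W_kK+|W_k|Z$ and $\dd u=W_k\dd g$. So $I$ equals either $\dd u$ or $(1+2nL^2)\dd u$. On $F$-edges, $I/J_k$ equals $\alpha$ or $\alpha+\dd^*K/(4n)$ and lies in $[2,4+2L]$, while $\dd u/J_k\in[1/2,3/2]$. Hence $I=\la\,\dd u$ for a weight with values in $[1,3nL^2]$. Since $\sum_k\binom nkW_k=0$ and $\sum_k\binom nk|W_k|\ge1/4$, we have $\langle I,\omega\rangle\ge nL^2/4$.

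\medskip\noindent\emph{Step 3: choosing the initial state.}
For $s\subseteq A$, let $I^s$ be the unit current from $s$ to $[N]\setminus s$. Because $\alpha(s)=\alpha(A\setminus s)$, the currents $I$ and $\sum_s\alpha(s)I^s$ have the same $\dd^*$, so they are equal. Thus $\langle I^s,\omega\rangle\ge nL/64$ for some $s$. The automorphism $S\mapsto S\triangle s$ sends $s$ to $\es$ and $[N]\setminus s$ to $[N]$, and it changes $\omega$ at most by a sign. Transport $\la$ by this automorphism, and interchange players $1$ and $2$ if necessary. This gives \eqref{target}.

Finally, take the largest $p\le N-3$ with $3(N-p-2)4^p\le\ka$. The value $p=2$ qualifies. If $p=N-3$, then $nL=2^{N-3}\ge c\Psi(N,\ka)$. Otherwise $\ka<4^N$ and $\ka<12nL^2$, so $nL\ge\sqrt{\ka n/12}$. Since $\ka\ge4^p$, we have $\log(2\cdot4^N/\ka)\le5n$. Again $nL\ge c\Psi(N,\ka)$.
\end{proof}

\section{Conclusion}

The allocation of \cite{ST,Lim} keeps efficiency, linearity and the null-player property for every weight. We have measured how far it can be from positive. In a large majority game with weights of ratio at most $\ka\in[1+\ep,N]$, the worst charge to a group of $m\le N/2$ players is given by \eqref{law}. For half of the players it is already linear in $N$ at any fixed ratio above one. The same example shows that the constant weight in \cite[Theorem 3.1]{Lim} cannot be relaxed to a nearly constant one, even approximately, uniformly in $N$. For $\ka\ge48N$, Theorem \ref{large} gives the order of the largest individual payoff over games with bounded marginal contributions.

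Two points are not settled here. The constant $c_\ep$ from our proof is exponentially small in $\ep^{-2}$, and we do not know its true order as $\ep\to0$. Also, for the majority game itself the bound of Proposition \ref{majupper} holds for all $\ka$, but we have shown it to be sharp only for $1+\ep\le\ka\le N$.

\end{document}
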